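# Exact Relaxations for Two-Parameter Robust LMI Problems based on Matrix Sum-of-Squares with a Fixed Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scherer and Hol represented polynomial matrices that are positive definite on a semi-algebraic set with an Archimedean description as weighted sums of squares. We treat semidefinite matrices in two parameters. Let $G=\{g_1\ge0,\dots,g_m\ge0\}$ be a compact set with nonempty interior in the plane or in a nonsingular affine surface. We prove that there is one nonzero polynomial $u$ such that $u^2F$ is a sum of squares, weighted by products of the $g_j$, for every polynomial matrix $F$ that is positive semidefinite on $G$. The size and degree of $F$ are arbitrary, and so are the singularities of the constraints. In general neither $u$ nor the products can be omitted, and no such $u$ exists in higher dimensions. If $G$ is the closure of its interior, every robust LMI problem over $G$ with an attained optimum is solved exactly by a relaxation of finite order.

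## 1 Introduction

Many questions of robust control require a symmetric polynomial matrix $F(x)$ to be positive semidefinite on a compact set $G=\{x:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}$. A matrix is a sum of squares (sos) if it equals $T^TT$ for a polynomial matrix $T$. Scherer and Hol [13, Theorem 2] proved that every $F$ with $F\succ0$ on $G$ can be written as

$$F=S_0+S_1g_1+\dots+S_mg_m \tag{1}$$

with sos matrices $S_j$, provided that some polynomial $R^2-\|x\|^2$ has this form.

Their motivating example is the problem

$$t_{\rm opt}=\inf_y\ \sup_{x\in G}\|L(x,y)\| \tag{2}$$

with $L$ affine in $y$ and rational in $x$. From (1) one obtains semidefinite programs whose values converge to $t_{\rm opt}$. At an optimal point, however, the relevant matrix is singular somewhere on $G$, and the theorem no longer applies. Degree bounds for (1), as in [5, 6] and for scalars in [15], also require strict positivity. To reach $t_{\rm opt}$ at a finite order one needs certificates for semidefinite matrices.

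On the line such certificates were obtained by Zalar [17] and by Jindal and Zalar [7]. From dimension three on they can fail already for scalars [11]. In dimension two, Scheiderer [12] represented all nonnegative scalar polynomials when the boundary curves are irreducible, have no real singularities and cross normally at real points. Certain singular boundaries were added in [2]. The closest result for matrices is due to Dritschel, Klep, McCullough and Volčič [3, Theorem 3.1]: on a nonsingular irreducible affine surface with compact real locus, every positive semidefinite polynomial matrix is sos.

Our main result, Theorem 4, needs no regularity of the constraints. For every compact $G$ with nonempty interior in the plane or in a nonsingular affine surface, it gives a polynomial $u\ne0$, depending only on the description of $G$, such that

$$F\succeq0\text{ on }G\quad\Longrightarrow\quad u^2F=\sum_{J\subset\{1,\dots,m\}}S_J\,g_J,\qquad g_J:=\prod_{j\in J}g_j, \tag{3}$$

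with sos matrices $S_J$. Since $u$ is independent of $F$, the certificate remains an LMI in the design variables. As far as we know, the existence of $u$ in this generality is new even for scalar $F$. We obtain no bounds on the degrees of $u$ or $S_J$.

Section 2 proves a local approximation result with denominators independent of the matrix. In Section 3 we reduce an arbitrary semidefinite matrix to one that degenerates only at finitely many fixed points, and only to a fixed order, and we deduce (3). Section 4 shows that the restrictions in the theorem are needed. Section 5 returns to (2).

**Notation.** $Y$ is an irreducible real affine surface without real or complex singular points. The main case is the plane. Its coordinate ring is $A$, whose elements we call polynomials, and $K$ is the fraction field of $A$. Unless stated otherwise, $g_1,\dots,g_m\in A$ are nonzero and $G\subset Y(\mathbb R)$ is compact with nonempty interior. The description is *regular* at a real or complex point of $Y$ if the differentials of those $g_j$ that vanish there are linearly independent. An object is *fixed* if it does not depend on the matrix under consideration or on its size.

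## 2 Local SOS approximations with fixed denominators

We first absorb the weights by the usual device of adjoining square roots. Let $K'=K(\sqrt{g_1},\dots,\sqrt{g_m})$, let $B$ be the integral closure of $A$ in $K'$, and let $X$ be the normal surface with coordinate ring $B$. The map $X\to Y$ is finite and $B$ contains every $\sqrt{g_j}$. Hence $X(\mathbb R)$ lies over $G$ and is compact.

Choose a maximal index set $J_0$ for which the $g_j$, $j\in J_0$, are multiplicatively independent modulo squares in $K$. The products $\sqrt{g_J}$, $J\subset J_0$, form a $K$-basis of $K'$, and

$$B_*:=\bigoplus_{J\subset J_0}A\sqrt{g_J}\subset B .$$

By the Jacobian criterion, $B_*$ is nonsingular over every point at which the description is regular. Over such points it therefore agrees with $B$.

Let $\Omega\subset X(\mathbb R)$ be the set where all $g_j$ are positive. It maps onto the corresponding subset of $Y(\mathbb R)$, and it is dense among the nonsingular real points of $X$. The Galois group of $K'/K$ acts on $\Omega$ and preserves the fibres.

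Inequalities and $O$-estimates for elements of $K'$ are understood on $\Omega$, outside some algebraic curve. "Near $z$" refers to the points of $\Omega$ lying over a neighbourhood of $z$. Constants, curves and neighbourhoods may depend on the matrix.

We use Artin's theorem in the following form [1]. If a rational function on an irreducible real variety is nonnegative at the generic real points where nonzero functions $h_1,\dots,h_m$ are positive, then it equals $\sum_Jh_Js_J$ with sums of squares $s_J$ of rational functions. In particular, every nonnegative element of $K'$ is a sum of squares in $K'$.

Call a family of symmetric matrices *uniform* if there is a finite-dimensional real subspace $\Lambda\subset K'$ such that every member equals $T^TT$ with all entries of $T$ in $\Lambda$. The numbers of rows and columns are unrestricted. Uniformity is preserved by adding members of finitely many uniform families, by multiplying with a fixed nonnegative function, and by the congruence with $v\otimes I$ for a fixed vector $v$ over $K'$.

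**Theorem 1** *Let $z\in G$, $r=\|x-z\|$ and $N\in\mathbb N$. There is a uniform family $\mathcal S$ such that every symmetric matrix $\Gamma$ over $B$ with $\Gamma\succeq0$ near $z$ satisfies $\Gamma=S+O(r^N)$ near $z$ for some $S\in\mathcal S$.*

The proof starts with cones. Fernando, Ruiz and Scheiderer [4] showed that a positive semidefinite quadratic form in $n$ variables over $\Bbbk[\vartheta]$, with $\Bbbk$ a real field, is a sum of $2n\tau(\Bbbk)$ squares of linear forms. Here $\tau(\Bbbk)$ is the supremum of the levels of the finite nonreal extensions of $\Bbbk$, and $\tau(\mathbb R((s)))=1$.

Thus a polynomial matrix in $(s,\vartheta)$ that is positive semidefinite on $\mathbb R^2$ equals $T^TT$ over $\mathbb R((s))[\vartheta]$. On the diagonal, neither the lowest powers of $s$ nor the highest powers of $\vartheta$ can cancel. So $T$ has entries in $\mathbb R[[s]][\vartheta]$, of at most half the $\vartheta$-degree of the given matrix.

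We combine this with a passage from several intervals to one. A device of this kind is used for univariate operator polynomials in [7].

**Lemma 2** *Let $h_1,\dots,h_m$ be nonzero forms in $(\xi,\eta)$, let $C\subset\mathbb R^2$ be the set where all are positive, and let $r^2=\xi^2+\eta^2$. For $D,N\in\mathbb N$ there is a finite-dimensional space $\Lambda\subset\mathbb R(\xi,\eta)$ with the following property. Every symmetric polynomial matrix $P$ of degree at most $D$ with $P\succeq0$ on $C$ satisfies*

$$P=\sum_Jh_JT_J^TT_J+O(r^N)$$

*at the generic points of $C$ near the origin, where the $T_J$ have entries in $\Lambda$.*

**Proof.** Assume $C\neq\emptyset$. Put $t=\eta/\xi$, and let $E\subset\mathbb P^1(\mathbb R)$ be the closure of the set of values of $t$ on $C$.

If $E=\mathbb P^1(\mathbb R)$, put $l=1$, $a=t$, $b=1$, and call every real $\vartheta$ admissible. Otherwise rotate the coordinates so that $\infty$ is an endpoint of $E$. With the finite endpoints $t_1<\dots<t_{2l-1}$, put

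$$a=\prod_{i\text{ odd}}(t-t_i),\qquad b=\pm\prod_{i\text{ even}}(t-t_i).$$

Choose the sign so that $E$ is the closure of $\{a/b>0\}$, and call $\vartheta$ admissible if $\vartheta\ge0$. The zeros of $a$ and $b$ interlace. In both cases, for admissible $\vartheta$, the monic polynomial $a-\vartheta b$ therefore has $l$ distinct real roots, all in $E$.

If all $h_j$ have even degree, put $c=1$ and call every real $s$ admissible. Otherwise let $h_1$ have odd degree, put $c=h_1(1,t)$, and call $s$ admissible if $s\ge0$. Define

$$w=a'b-ab',\qquad \kappa=\frac{c\,b^2w^2}{(1+t^2)^\nu},\qquad s=\xi\,\kappa(t),\qquad e=(c\,b^2w^2)^D,$$

with $\nu$ so large that $\kappa(\infty)=0$. Apart from finitely many lines, $C$ consists of the points with $t\in E$ and $s$ admissible. Hence $\tilde P(s,t)=e^2P(s/\kappa,ts/\kappa)$ is a polynomial matrix of bounded degree that is positive semidefinite for real $t\in E$ and admissible $s$.

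With $\zeta(\tau)={\rm col}(1,\tau,\dots,\tau^{l-1})$ put

$$P^\flat(s,\vartheta)=\sum_{a(\tau)=\vartheta b(\tau)}\zeta(\tau)\zeta(\tau)^T\otimes\tilde P(s,\tau).$$

By Newton's identities this is a polynomial matrix of bounded degree. It is positive semidefinite for admissible $s$ and $\vartheta$. Define a polynomial vector $\beta(t)$ by

$$\beta(t)^T\zeta(\tau)=\frac{a(t)b(\tau)-a(\tau)b(t)}{t-\tau}.$$

For $\vartheta=a(t)/b(t)$, this expression equals $w(t)$ at the root $\tau=t$ and vanishes at the other roots. Consequently

$$P=(ew)^{-2}\,(\beta\otimes I)^TP^\flat(s,a/b)\,(\beta\otimes I). \tag{4}$$

In $P^\flat$, replace each variable that is restricted in sign by a square, apply [4], and take even parts. This gives $P^\flat=\sum_ppT_p^TT_p$, where $p$ runs through those of $1,s,\vartheta,s\vartheta$ that are nonnegative for admissible values. The $T_p$ have entries in $\mathbb R[[s]][\vartheta]$ of bounded $\vartheta$-degree.

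Truncate the $T_p$ modulo $s^M$ and insert the result in (4). Each $p$ becomes a fixed rational function that is nonnegative on $C$. By Artin's theorem we get an expression $\sum_Jh_JT_J^TT_J$ with entries of $T_J$ in a finite-dimensional space that does not depend on $P$.

Each entry of the error is a linear combination of terms $s^if(t)$ with $i\ge M$. Here $f$ runs through a finite list of rational functions that depends on neither $P$ nor $M$. Their poles in $\mathbb P^1(\mathbb R)$ are zeros of $ebw$ or $\infty$, and the bounded function $\kappa$ vanishes at all these points. For a fixed large $M\ge N$, all $\kappa^Mf$ are thus bounded on $\mathbb R$. The error is then $O(|\xi|^M)=O(r^N)$. ■

To glue approximations we need a bound on their size. Let $\mathcal S$ be uniform and let $U\subset\Omega$ be fixed. Take a basis $f_i$ of those elements of $\Lambda$ that are bounded on $U$ near $z$, and call

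$$\omega=1+\sum_if_i^2$$

the *envelope* of $\mathcal S$ for $U$. It is fixed and bounded on $U$ near $z$. If $S=T^TT\in\mathcal S$ is bounded on $U$ near $z$, then the entries of $T$ lie in the span of the $f_i$. Hence $S=O(\omega)$ on all of $\Omega$.

**Lemma 3** *Let $z$ be a real point of a surface obtained from $Y$ by finitely many blow-ups at real points. Let $\mathcal O\subset K$ be its local ring, with regular parameters $\xi,\eta$, and let $r^2=\xi^2+\eta^2$. Then the assertion of Theorem 1 holds for matrices over $\mathcal O$.*

**Proof.** Different parameters give comparable functions $r$. We use embedded resolution of curves [8, Chapter 1]. It yields a number of successive blow-ups at real points after which, at every real point over $z$, all $g_j$ are units times monomials in a common pair of regular parameters. We argue by induction on the least such number, the depth of $z$.

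Let $h_j(\xi,\eta)$ be the initial form of $g_j$.

If the depth is zero, use parameters in which the $g_j$ are units times monomials. Put $h=\lambda=1$, $d=0$ and $U_0=\Omega$.

If the depth is positive, put $h=h_1\cdots h_m$ and $d=\deg h$. After a linear change of parameters, $\xi$ does not divide $h$. Define

$$\lambda=h^2/r^{2d},\qquad\psi_0=r^2/\lambda^8,\qquad U_0=\{\psi_0\le1/r\}.$$

Since $|h_j|\ge{\rm const}\cdot\lambda^{1/2}r^{\deg h_j}$, we have $g_j/h_j=1+O(r\lambda^{-1/2})$.

In both cases $\lambda\ge r^{1/2}$ on $U_0$ near $z$. Moreover, on the part $\{\lambda\ge r\}$ of a full neighbourhood of $z$,

$$g_j/h_j=1+O(r^{1/2}). \tag{5}$$

In particular, on that part the set where all $g_j$ are positive coincides with the cone $C$ of Lemma 2.

*Step 1: approximation on $U_0$.* Put $n=2N+4$, and let $\Gamma_0$ be the Taylor polynomial of $\Gamma$ of degree $n-1$. Consider

$$P=r^{2dn}\big(\lambda^n\Gamma_0+(r^{n-2}+\gamma r^n)I\big),\qquad\gamma\ge0 .$$

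This is a polynomial matrix in $(\xi,\eta)$ of degree at most $2dn+n$. On $C$ near the origin we have $\lambda^n\Gamma_0\succeq-O(r^n)I$. Where $\lambda\ge r$ this follows from $\Gamma\succeq0$, and where $\lambda<r$ it is trivial. So $P\succeq0$ on $C$ near the origin, and a large $\gamma$ gives $P\succeq0$ on all of $C$.

Apply Lemma 2 with error $O(r^{2dn+n})$ and divide by $h^{2n}=r^{2dn}\lambda^n$. On $U_0$ we have $r^{n-2}\lambda^{-n}\le r^N$, so

$$\Gamma=\sum_Jh_JT_J^TT_J+O(r^N)\quad\text{on }U_0\text{ near }z,$$

with entries of $T_J$ in a fixed finite-dimensional space. Each summand is positive semidefinite there, and hence bounded.

Let $p$ be the Taylor polynomial of degree $2N$ of the square root at $1$. By (5),

$$g_J\,p(h_J/g_J)^2=h_J\,(1+O(r^N))\quad\text{on }U_0\text{ near }z.$$

The left side is a fixed square in $K'$. Substituting it for $h_J$ gives $\Gamma=S_0+O(r^N)$ on $U_0$ near $z$, with $S_0$ in a uniform family. This settles depth zero.

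*Step 2: the remaining directions.* Let $t=\eta/\xi$, let $a_1,\dots,a_l$ be the real roots of $h(1,t)$, and put

$$\psi_i=(t-a_i)^{24d}/r^2,\qquad U_i=\{\psi_i\le1/r\},\qquad i=1,\dots,l.$$

If $\psi_0>1$ then $\lambda<r^{1/4}$. Since $\lambda=h(1,t)^2/(1+t^2)^d$ does not vanish at $t=\infty$, for small $r$ this forces $(t-a_i)^{2d}=O(r^{1/4})$ for some $i$. Then $\psi_i=O(r)$. Therefore

$$\min_{0\le i\le l}\psi_i\le1\quad\text{near }z. \tag{6}$$

Let $z_i$ be the point of the blow-up of $z$ with regular parameters $\xi$ and $t-a_i$. It has smaller depth, and its local ring contains $\mathcal O$. On $U_i$ both parameters are $O(r^{1/(24d)})$. The induction hypothesis at $z_i$, with exponent $24dN$, gives $\Gamma=S_i+O(r^N)$ on $U_i$ near $z$, with $S_i$ in a uniform family.

*Step 3: gluing.* For $i=0,\dots,l$ let $\omega_i$ be the envelope of the $i$-th family for $U_i$. Define the fixed nonnegative functions

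$$\mu_i=\frac1{\omega_i(1+\psi_i^N)},\qquad\varphi_i=\frac{\mu_i}{\mu_0+\dots+\mu_l}.$$

By (6), the sum $\mu_0+\dots+\mu_l$ is bounded away from zero near $z$. On $U_i$ we have $\varphi_i(\Gamma-S_i)=O(r^N)$. Off $U_i$ we have

$$\varphi_i(\Gamma-S_i)=O(\mu_i\omega_i)=O(\psi_i^{-N})=O(r^N).$$

Thus $\Gamma=\sum_i\varphi_iS_i+O(r^N)$ near $z$, and these sums form a uniform family. ■

**Proof of Theorem 1.** Adjoining the square roots one at a time gives integral closures $A=B_0\subset B_1\subset\dots\subset B$. Each $B_{i-1}$ is the fixed ring of an involution $\sigma$ of $B_i$, and $\sigma$ extends to $K'$. Lemma 3 proves the assertion for matrices over $B_0$. Assume it holds over $B_{i-1}$ for all exponents, and let $\Gamma$ have entries in $B_i$.

Put $\mu=r^{2N}$ and $\delta=r^2\mu^2$. After adding $\mu I$ we may assume $\Gamma\succeq\mu I$ near $z$. Then $\Gamma_\pm=(\Gamma\pm\sigma\Gamma)/2$ satisfy $\Gamma_+\pm\Gamma_-\succeq\mu I$ near $z$.

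Let the entries of $\tau={\rm col}(\tau_1,\dots,\tau_p)$ generate the $B_{i-1}$-module $\{f\in B_i:\sigma f=-f\}$. Write $\Gamma_-=\sum_j\tau_j\Gamma_j$ with symmetric $\Gamma_j$ over $B_{i-1}$. Put $Q={\rm col}(\Gamma_1,\dots,\Gamma_p)$ and $\gamma=\tau^T\tau$. The matrix

$$\Gamma^\flat=\begin{pmatrix}\gamma\Gamma_+&\tau^T\otimes\Gamma_-\\ \tau\otimes\Gamma_-&I_p\otimes\Gamma_+\end{pmatrix}+\delta\begin{pmatrix}2\Gamma_+&Q^T\\Q&0\end{pmatrix}$$

has entries in $B_{i-1}$. With $v={\rm col}(1,\tau)$ it satisfies

$$(v\otimes I)^T\,\Gamma^\flat\,(v\otimes I)=2(\gamma+\delta)\Gamma. \tag{7}$$

Rotating $\tau$ pointwise to ${\rm col}(\sqrt\gamma,0,\dots,0)$ shows that the first summand of $\Gamma^\flat$ dominates $\mu\,{\rm diag}(\gamma I,I)$. Hence

$$\Gamma^\flat\succeq\begin{pmatrix}2\delta\mu I&\delta Q^T\\ \delta Q&\mu I\end{pmatrix}.$$

The right side is positive semidefinite once $r^2\|Q\|^2\le2$, which holds near $z$. By assumption, $\Gamma^\flat=S+O(\delta r^N)$ with $S$ in a uniform family. Inserting this in (7) and dividing by the fixed function $2(\gamma+\delta)$ finishes the induction. ■

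## 3 SOS representations of semidefinite polynomial matrices

**Theorem 4** *Let $Y$ be the plane or any nonsingular irreducible real affine surface. Let $G=\{g_1\ge0,\dots,g_m\ge0\}\subset Y(\mathbb R)$ be compact with nonempty interior.*

*(a) There is a nonzero polynomial $u$ such that, for every $k$, every symmetric $k\times k$ polynomial matrix $F$ with $F\succeq0$ on $G$ satisfies $u^2F=\sum_JS_Jg_J$ with sos matrices $S_J$.*

*(b) If the description is regular at every point of $G$, then $u$ can be chosen positive on $G$.*

*(c) If it is regular at every complex point of $Y$, then one can take $u=1$.*

Part (c) also follows by applying [3, Theorem 3.1] to $X$, and we include it for comparison. It covers convex polygons described by their edges, since no three edge lines are concurrent. In (a) and (b) the surface $X$ may be singular.

Zero constraints can be dropped, so the notation of Section 2 applies. We use [13] in the following form:

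$$\Gamma\succ0\text{ on }X(\mathbb R)\quad\Longrightarrow\quad\Gamma\text{ is sos over }B. \tag{8}$$

To see this, describe the compact set $X(\mathbb R)$ by the inequalities $\pm f_i\ge0$, where the $f_i$ generate the ideal of $X$. Schmüdgen's theorem [14] supplies the required representation of $R^2-\|x\|^2$, and (1) gives (8).

Our first step follows the approach of [3], where a rational factorization of $F$ is placed in a lattice for the standard form. For $\mathcal L\subset K'^n$ write $\mathcal L^\#=\{v\in K'^n:\ v^T\mathcal L\subset B\}$.

**Lemma 5** *Let $T$ be a matrix over $K'$ with $n$ rows such that $T^TT$ has entries in $B$. Then its columns lie in a finitely generated $B$-module $\mathcal L$ that spans $K'^n$ and satisfies $\mathcal L^\#=\mathcal L$.*

**Proof.** Let $\mathcal L_0$ be generated by the columns of $T$ and by the unit vectors multiplied with a common denominator of $T$. Then $\mathcal L_0\subset\mathcal L_0^\#$. Every module $\mathcal L$ with $\mathcal L_0\subset\mathcal L\subset\mathcal L^\#$ lies in the finitely generated module $\mathcal L_0^\#$. So we can choose a maximal one.

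Let $\mathfrak p$ be a prime of height one, with uniformizer $\pi$. If $v^T\mathcal L_{\mathfrak p}\subset B_{\mathfrak p}$ and $v^Tv\in B_{\mathfrak p}$, then clearing denominators and using maximality gives $v\in\mathcal L_{\mathfrak p}$.

Take an orthogonal basis $v_i$ of $\mathcal L_{\mathfrak p}$ with $v_i^Tv_i=a_i\pi^{e_i}$ and units $a_i$. Testing $v=v_i/\pi$ shows $e_i\le1$. Testing $v=\pi^{-1}\sum_{e_i=1}c_iv_i$ shows that the diagonal form $\langle\bar a_i:e_i=1\rangle$ over the residue field is anisotropic.

The Witt class of this second residue form does not depend on the diagonalization over $K'$ [9, Chapter IV, §1], and it is zero for the standard form. Hence all $e_i$ vanish. Every $v\in\mathcal L^\#$ therefore lies in every $\mathcal L_{\mathfrak p}$. Since $B$ is normal, $v^Tv\in\bigcap_{\mathfrak p}B_{\mathfrak p}=B$, and maximality gives $v\in\mathcal L$. ■

On a singular surface $\mathcal L$ need not be projective. The defect is nevertheless annihilated by a fixed element. The argument, based on the Noether different, is standard in the theory of Cohen–Macaulay modules [16, Chapter 6].

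**Lemma 6** *There is $\rho\in B$, without zeros at nonsingular real points of $X$, with the following property. For every $\mathcal L$ as in Lemma 5 there are matrices $V,W$ with columns in $\mathcal L$ and $VW^T=\rho I$. If $X$ is nonsingular, one can take $\rho=1$.*

**Proof.** Let $\mathfrak d$ be the ideal of all $f\in B$ such that, for every such $\mathcal L$, multiplication by $f$ on $\mathcal L$ factors through a finitely generated free $B$-module. Since ${\rm Hom}_B(\mathcal L,B)=\mathcal L^\#=\mathcal L$, such a factorization is an identity $VW^T=fI$. It suffices to show that $\mathfrak d$ does not vanish at any nonsingular complex point $p$ of $X$. We then take for $\rho$ the sum of the squares of a set of generators of $\mathfrak d$, or $1$ if $\mathfrak d=B$.

A generic real linear projection of $X$ to a plane is finite and unramified at $p$. Let $A_0\subset B$ be the corresponding polynomial ring. Normal surfaces are Cohen–Macaulay, so $B$ is projective over $A_0$. The module $\mathcal L\cong{\rm Hom}_B(\mathcal L,B)$ is the kernel of a map between finitely generated free $B$-modules. As $A_0$ has global dimension two, $\mathcal L$ is projective over $A_0$. Thus $B\otimes_{A_0}\mathcal L$ is projective over $B$.

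Let $\mathcal I$ be the kernel of the multiplication $B\otimes_{A_0}B\to B$. The module of relative differentials $\mathcal I/\mathcal I^2$ vanishes at $p$. By Nakayama's lemma, some $\sum_ia_i\otimes b_i$ annihilates $\mathcal I$ while $f=\sum_ia_ib_i$ is nonzero at $p$. The map

$$\mathcal L\to B\otimes_{A_0}\mathcal L,\qquad v\mapsto\sum_ia_i\otimes b_iv,$$

is then $B$-linear. Its composition with $b\otimes v\mapsto bv$ is multiplication by $f$. Hence $f\in\mathfrak d$. ■

The next lemma replaces the arbitrary degeneracy of $F$ by a fixed one.

**Lemma 7** *If $F\succeq0$ on $G$, there are matrices $P$ and $\Gamma=\Gamma^T$ over $B$ and $\varepsilon>0$ such that*

$$\rho^2F=P^T\Gamma P\qquad\text{and}\qquad\Gamma\succeq\varepsilon\rho^2I\ \text{ on }\Omega.$$

**Proof.** Diagonalize $F$ by a congruence over $K$ and apply Artin's theorem to the diagonal entries. This gives $F=T^TT$ over $K'$. Take $\mathcal L,V,W$ from Lemmas 5 and 6. The trace of $V^TV$ belongs to $B$ and is therefore bounded on $\Omega$. So $\varepsilon VV^T\preceq I$ for some $\varepsilon>0$. Put

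$$P=V^TT,\qquad\Gamma=W^T(I-\varepsilon VV^T)W+\varepsilon\rho^2I.$$

The entries of $P$, $W^TW$ and $V^TW$ are inner products of elements of $\mathcal L$. Hence $P$ and $\Gamma$ are defined over $B$, and the lower bound is clear. Finally, $WP=\rho T$ and $V^TWP=\rho P$ give

$$P^T\Gamma P=\rho^2F-\varepsilon\rho^2P^TP+\varepsilon\rho^2P^TP=\rho^2F. \qquad ■$$

**Lemma 8** *There is a nonzero $b\in B$ such that $b^2\Gamma$ is sos over $B$ for every symmetric $\Gamma$ over $B$ that satisfies $\Gamma\succeq\varepsilon\rho^2I$ on $\Omega$ for some $\varepsilon>0$. If $X$ has no singular real points, one can take $b=1$.*

**Proof.** By continuity, $\Gamma\succ0$ at all nonsingular real points. Let $Z\subset G$ be the image of the set of singular real points. It is finite because $X$ is normal. If $Z$ is empty, (8) applies.

Otherwise put $r_z=\|x-z\|$, and let $q$ be a positive multiple of $\prod_{z\in Z}r_z^2$ with $q\le1$ on $G$. Note that $q$ is sos. The Łojasiewicz inequality [1] gives a fixed $\nu\ge1$ with $q^{\nu-1}=O(\rho^2)$ on $X(\mathbb R)$. Hence $\Gamma-q^\nu I\succeq0$ near each $z\in Z$. By Theorem 1,

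$$\Gamma-q^\nu I=S_z+O(r_z^{2\nu+2})\quad\text{near }z,$$

with $S_z$ in a uniform family. Let $\omega_z$ be its envelope for $U=\Omega$, and put

$$q_z=q/r_z^2,\qquad\chi_z=\frac{q_z^{\nu+1}}{q_z^{\nu+1}+r_z^{2\nu+2}\omega_z},\qquad S=\sum_{z\in Z}\chi_zS_z .$$

Near $z$ we have $\chi_z=1+O(q^{\nu+1})$. Away from $z$ we have $\chi_zS_z=O(\chi_z\omega_z)=O(q^{\nu+1})$. Therefore $S$ lies in a uniform family and

$$\Gamma-q^\nu I-S=O(q^{\nu+1})\quad\text{on all of }\Omega. \tag{9}$$

Let $\mathfrak a\subset B$ be the ideal generated by $\prod_{z\in Z}\mathfrak m_z^{2\nu+2}$, where $\mathfrak m_z\subset A$ is the ideal of $z$. It has finite codimension, and its elements are $O(q^{\nu+1})$. Write $\Gamma-q^\nu I=\Gamma_0+\Gamma_1$, with the entries of $\Gamma_1$ in $\mathfrak a$ and those of $\Gamma_0$ in a fixed linear complement of $\mathfrak a$.

By (9), the entries of $(\Gamma_0-S)/q^{\nu+1}$ are bounded elements of a fixed finite-dimensional space. The entries of $\Gamma_1/q^{\nu+1}$ lie in the $B$-module $\mathfrak a/q^{\nu+1}$, which has finitely many bounded generators. Thus there are fixed $f_1,\dots,f_e\in K'$ with $|f_j|\le1$ such that

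$$\Gamma=S+q^\nu I+q^{\nu+1}\sum_{j=1}^ef_j\Delta_j$$

for some symmetric matrices $\Delta_j$ over $B$. Choose $\gamma$ larger than all $\|\Delta_j\|$ on $X(\mathbb R)$. In the identity

$$f_j\Delta_j+\gamma I=\tfrac12(1+f_j)(\gamma I+\Delta_j)+\tfrac12(1-f_j)(\gamma I-\Delta_j),$$

the matrices $\gamma I\pm\Delta_j$ are sos over $B$ by (8), and the $1\pm f_j$ are fixed sums of squares in $K'$. We conclude that

$$\Gamma=S'+q^\nu(1-e\gamma q)I,$$

where $b^2S'$ is sos over $B$ for a fixed common denominator $b\ne0$.

It remains to correct the sign of the last term away from $Z$. For $n\ge1$ define the polynomials $\varphi=(1-q^{\nu+1})^n$ and $\psi=(1-\varphi^2)/q^\nu$. Then

$$\Gamma=\varphi^2S'+q^\nu H,\qquad H=\varphi^2(1-e\gamma q)I+\psi\Gamma.$$

We check that $H\succ0$ on $X(\mathbb R)$ for large $n$. Where $q=0$ we have $H=I$. Where $0<e\gamma q\le1$, the first summand of $H$ is semidefinite and the second is definite. On the compact set $\{e\gamma q\ge1\}$ the matrix $\Gamma$ is uniformly definite, $\psi\ge1-\varphi^2$, and $\varphi\to0$ uniformly as $n\to\infty$. So $H$ is sos over $B$ by (8), and hence so is $b^2\Gamma$. ■

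**Proof of Theorem 4.** The $A$-module $(b\rho)^{-1}B/B_*$ is finitely generated and torsion. Let $u\neq0$ belong to its annihilator. By Lemmas 7 and 8, every $F$ with $F\succeq0$ on $G$ satisfies $u^2F=T^TT$, where

$$T=\sum_{J\subset J_0}\sqrt{g_J}\,T_J$$

with polynomial matrices $T_J$. Comparing the coefficients of the basis element $1$ gives $u^2F=\sum_Jg_JT_J^TT_J$. This proves (a).

Suppose the description is regular at $z\in G$. Over $z$ the ring $B$ agrees with $B_*$, so all points of $X$ over $z$ are real and nonsingular. In case (b) we can thus take $b=1$, and $\rho$ vanishes at no point over $G$. The module $\rho^{-1}B/B_*$ is then zero locally at every point of $G$. We take for $u$ the sum of the squares of a set of generators of its annihilator.

In case (c) we have $B=B_*$ and $b=\rho=1$. ■

## 4 Limits of the representation

*Dimension.* Let $G\subset\mathbb R^n$, $n\ge3$, have interior points, and let $u\ne0$. Choose $z$ with $u(z)\neq0$ and all $g_j(z)>0$. Let $F$ be the Motzkin form in the first three coordinates of $x-z$. A representation (3) would make $F$ a sum of squares of power series at $z$. Taking lowest-order terms would make the Motzkin form sos, which is false. This is the classical obstruction, see [11].

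*Compactness.* For $G=\mathbb R^2$ no fixed denominator exists, even for scalar sextics [10].

*Products.* Describe the unit square by $x_1,x_2,1-x_1,1-x_2$, and let $u\ne0$. A representation of $u^2x_1x_2$ in the form (1) would give

$$u^2x_1x_2=s_0+s_1x_1+s_2x_2$$

with sums of squares $s_i$ of power series at the origin. The lexicographically least exponents of the nonzero terms on the right have the distinct parities $(0,0)$, $(1,0)$, $(0,1)$, so they cannot cancel. On the left the parity is $(1,1)$, a contradiction.

*The denominator.* For scalars, Scheiderer's theorem [12] imposes conditions on the boundary curves only at real points. For matrices their complex points matter too.

**Theorem 9** *Let $Y$ be the plane. Suppose that every $g_j$ is irreducible and has a zero in $G$, and that the description is regular on $G$. Then $u=1$ is possible in Theorem 4 if and only if the description is regular on $\mathbb C^2$. If it is not, $u=1$ fails for a $4\times4$ matrix.*

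**Proof.** Sufficiency is Theorem 4(c). Suppose regularity fails at $p\in\mathbb C^2$, so that $p\notin G$. Let $\mathfrak m\subset A$ be the ideal of $p$, put $\mathcal A=\{j:g_j(p)=0\}$, and let $g=g_{\mathcal A}$. Then $g\in\mathfrak m^2$.

Choose $a,b\in\mathfrak m$ with independent differentials at $p$. Adding to $a$ a large multiple of the sum of the squares of generators of $\mathfrak m$, we achieve $a>0$ on $G$. Since $a,b$ generate $\mathfrak m$ locally, there are $c,d\in\mathfrak m$ and $e\notin\mathfrak m$ with $ad-bc=eg$. Put $\alpha={\rm col}(a,c)$, $\beta={\rm col}(a,b)$ and

$$M=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad F=\begin{pmatrix}\gamma(\alpha\alpha^T+gI)&M\\M^T&\gamma(\beta\beta^T+gI)\end{pmatrix}.$$

From $aM=\alpha\beta^T+{\rm diag}(0,eg)$ we see that $F\succeq0$ on $G$ for large $\gamma$.

Assume that $F$ is a sum of terms $g_Jff^T$ with polynomial vectors $f={\rm col}(v_1,v_2,w_1,w_2)$. For $j\in\mathcal A$, regularity gives an arc in $G$ on which $g_j$ is the only vanishing constraint. On this arc $F$ annihilates $(c,-a,0,0)^T$, $(d,-b,0,0)^T$ and $(0,0,b,-a)^T$. If $j\notin J$, then $f$ is orthogonal to these vectors on the arc. By irreducibility, $g_{\mathcal A\setminus J}$ therefore divides

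$$cv_1-av_2,\qquad dv_1-bv_2,\qquad bw_1-aw_2.$$

In particular, $g_{\mathcal A\setminus J}\in\mathfrak m^2$ implies $w_1,w_2\in\mathfrak m$.

The row $(a,b)$ of $M$ is the sum of the terms $g_Jv_1(w_1,w_2)$. We examine their differentials at $p$.

- If $g_J\in\mathfrak m^2$, the differentials vanish.
- If $J\cap\mathcal A=\emptyset$, then $w_1,w_2\in\mathfrak m$. Also $egv_1=a(dv_1-bv_2)-b(cv_1-av_2)\in g\mathfrak m$, so $v_1\in\mathfrak m$. The differentials vanish again.
- Otherwise $J\cap\mathcal A=\{j\}$ with $g_j\notin\mathfrak m^2$. The differentials vanish unless $g_{\mathcal A\setminus J}\notin\mathfrak m^2$. In that case $\mathcal A$ consists of two constraints with nonzero, parallel differentials, and the differentials of the term are multiples of these.

Hence the differentials of $a$ and $b$ at $p$ lie on one line, a contradiction. ■

For example, $g_1=(1+x_1^2)^2(1-x_1^2)-x_2^2$ is irreducible and defines a compact set with smooth boundary. By [12], nonnegative scalar polynomials need no denominator on this set. Matrices do, because the curve is singular at $(i,0)$. By Theorem 4(b), one denominator that is positive on $G$ serves for all of them.

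## 5 Exact relaxations of robust LMI problems

Let $G$ and $u$ be as in Theorem 4. Let $F(x,y)$ be symmetric, polynomial in $x$ and affine in $y$, and consider

$$t_{\rm opt}=\inf\{c^Ty:\ F(x,y)\succeq0\text{ for all }x\in G\}. \tag{10}$$

Its relaxation of order $d$ is the semidefinite program

$$t_d=\inf\Big\{c^Ty:\ u^2F(\cdot,y)=\sum_JS_Jg_J,\ \ S_J=T_J^TT_J,\ \deg T_J\le d\Big\}. \tag{11}$$

**Corollary 10** *Suppose in addition that $G$ is the closure of its interior. Then $y$ is feasible for (10) if and only if it is feasible for (11) for some $d$. Hence $t_d$ decreases to $t_{\rm opt}$ without any assumption of strict feasibility. If the infimum in (10) is attained, then $t_d=t_{\rm opt}$ for all large $d$.*

**Proof.** A certificate as in (11) gives $F(\cdot,y)\succeq0$ on $G\setminus\{u=0\}$, which is dense in $G$. The converse is Theorem 4. The remaining statements follow at once. ■

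Finally consider (2) over such a set $G$, and suppose that $pL$ is polynomial in $x$ for a polynomial $p(x)$ without zeros on $G$. Then (2) amounts to minimizing $\gamma$ subject to

$$p(x)^2\begin{pmatrix}\gamma I&L(x,y)^T\\L(x,y)&\gamma I\end{pmatrix}\succeq0\quad\text{for all }x\in G.$$

The optimal value is the distance from a point to a finite-dimensional subspace in the normed space of continuous matrix functions on $G$, so it is attained. Every such instance of (2) is therefore solved exactly by a relaxation (11) of finite order. The order depends on the instance, while $u$ depends only on the description of $G$.
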